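# Which Constraints Can Hash? A Dichotomy for Word-Level Approximate Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based model counters add random constraints to a formula and pass the result to a solver. Over bits, XOR constraints both hash well and can be solved by Gaussian elimination. Several replacements have been proposed for words and other finite domains, but it has not been known which constraints can do the job. We answer this question for every constraint language on every finite domain. A language supports black-box approximate counting with polynomially many solver calls exactly when its domain splits into components, on each of which it expresses either all relations or precisely the linear systems over a finite field. Every other language needs $2^{\Omega(n)}$ calls on $n$ variables, even for an approximation factor of $2^{\Omega(n)}$. Consequently, unless $\mathsf{P}=\mathsf{NP}$, every efficiently solvable language that supports counting over $k$-bit words consists of XOR constraints, up to a renaming of word values.

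## 1 Introduction

Probabilistic inference reduces to model counting, and model counting can be approximated with a satisfiability oracle (Stockmeyer 1983). The reduction restricts a formula to a random cell of a hash function and asks whether any solution survives. It became practical for propositional formulas (Chakraborty, Meel, and Vardi 2013) largely because XOR constraints have two properties at once. They are pairwise independent, and Gaussian elimination decides any conjunction of them under any partial assignment (Soos, Nohl, and Castelluccia 2009).

Many inference problems are stated over words or other finite domains. Chakraborty, Meel, Mistry, and Vardi (2016) therefore sought word-level hash functions with the same two properties. They proposed linear equalities modulo primes, built the counter $\mathsf{SMTApproxMC}$ on them, and expected Gaussian elimination to speed it up. They left open how to choose hash functions that suit a solver's reasoning.

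There are many candidates. Solvers have efficient procedures for difference constraints, Horn constraints and linear arithmetic modulo $2^k$, and the theory of constraint satisfaction supplies many more tractable classes. A counter also need not use pairwise independence. It could choose its constraints adaptively and combine the answers in any way.

The main contribution of this paper is a complete classification of the constraint languages with which one can count (Theorem 1). Up to taking products, there are two kinds: languages that express every relation, and linear equations over a finite field. For these, polynomially many solver calls suffice. For all others, exponentially many are necessary. The lower bound is unconditional. It allows adaptivity, auxiliary variables, constraints of any size and unlimited computation between calls.

Languages that express every relation are $\mathsf{NP}$-hard. Assuming $\mathsf{P}\ne\mathsf{NP}$, the search for an efficiently solvable hash language therefore has a definite outcome:

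1. On $k$-bit words, only XOR constraints qualify, up to renaming values.
2. No such language can express comparison of words, or addition modulo $2^k$ for $k\ge2$. On a domain with at least three values, none can express $x\ne c$.
3. Pairwise independent hashing with such a language is possible only when the domain size is a prime power. Counting with one is possible for every domain size.

The proof turns an arbitrary counter into a distribution on cells, and shows by an entropy argument that these cells behave like Latin squares. This forces strong identities on the operations that preserve the language, from which the classification follows.

## 2 Preliminaries

Fix a finite domain $D$ of size $q\ge2$. For words of width $k$ we have $D=\{0,1\}^k$. A formula $F$ has variables $x_1,\dots,x_n$ and a set of models $S\subseteq D^n$. Asymptotic notation refers to $n\to\infty$, and logarithms are to base 2.

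**Hash languages.** A *hash language* $\Gamma$ is a finite or infinite set of relations on $D$ that contains equality and every singleton $\{a\}$. The singletons let a counter or a solver assign values to variables. A *$\Gamma$-formula* is a conjunction of constraints from $\Gamma$, possibly with existentially quantified auxiliary variables. A relation is *definable* if it is the solution set of a $\Gamma$-formula. Auxiliary variables of other widths, such as slices or accumulators, are covered by taking $\Gamma$ to be all relations on $D$ that can be defined with their help.

We call $\Gamma$ *tractable* if, for each finite subset of $\Gamma$, satisfiability of formulas over that subset is in $\mathsf{P}$. We call it *$\mathsf{NP}$-hard* if this problem is $\mathsf{NP}$-hard for some finite subset.

**Counters.** A *$\Gamma$-counter* is a randomized algorithm that is given $n$ and learns about $F$ only through *calls*. A call asks whether $F\wedge\varphi$ is satisfiable, where $\varphi$ is a $\Gamma$-formula. Equivalently, it asks whether a definable $Q\subseteq D^n$ meets $S$.

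The counter has *ratio* $\rho$ if, for every nonempty $S\subseteq D^n$, its output lies in $[\,|S|/\rho,\ \rho|S|\,]$ with probability at least $2/3$. It is an *$(\varepsilon,\delta)$-counter* if it achieves the factor $1+\varepsilon$ with probability at least $1-\delta$.

Practical counters enumerate up to some number $\ell$ of solutions in a cell. Depth-first search over prefixes does this with $O(nq\ell)$ calls, so the model includes such counters.

**Polymorphisms.** An operation $f:D^r\to D$ is a *polymorphism* of $\Gamma$ if applying it coordinatewise to $r$ tuples of any relation in $\Gamma$ gives a tuple of that relation. Polymorphisms include the projections and are closed under composition. Since $\Gamma$ contains the singletons, they satisfy $f(x,\dots,x)=x$.

The polymorphisms satisfy the *term condition* if
$$t(a,c)=t(a,d)\ \Longrightarrow\ t(b,c)=t(b,d)$$
for every polymorphism $t$ and all tuples $a,b,c,d$ of suitable lengths. The *kernel* of a map is the equivalence relation of having the same image. The term condition says that, when some arguments of a polymorphism are fixed, the kernel of the resulting map does not depend on their values.

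We write $\mathsf H$ for Shannon entropy and $\mathsf{KL}$ for relative entropy. We use four known results.

**Fact 1** (Geiger 1968; Bodnarchuk et al. 1969). *A relation is definable if and only if it is closed under all polymorphisms.*

**Fact 2** (Gumm 1979; see also Barto et al. 2021, Theorem 3.4). *Suppose the polymorphisms satisfy the term condition and include an operation $\mu$ with $\mu(x,z,z)=\mu(z,z,x)=x$. Then $D$ is a faithful module over a unital ring $R$, and the polymorphisms are exactly the operations $\sum_i r_ix_i$ with $r_i\in R$ and $\sum_i r_i=1$.*

**Fact 3** (Marton 1986). *Let $A$ be finite. Any random $\sigma\in A^m$ can be coupled with a uniform $\sigma'\in A^m$ so that their expected Hamming distance is at most $\sqrt{m\,(m\log|A|-\mathsf H(\sigma))}$.*

**Fact 4** (Sinclair and Jerrum 1989). *Suppose that, for any prefix, one can decide whether it extends to a member of $S$, and can estimate the number of extensions within a factor $\mathrm{poly}(n)$ in randomized polynomial time. Then these two procedures yield an $(\varepsilon,\delta)$-approximation of $|S|$ in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$.*

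## 3 Related Work

Earlier work on non-Boolean hashing for model counting studies particular families. Gomes et al. (2007) used generalized XOR constraints on finite domains. Chakraborty et al. (2016), the closest work to ours, introduced the word-level family $\mathcal H_{SMT}$. Pesant, Meel, and Mohammadalitajrishi (2021) developed filtering algorithms for linear modular constraints. Shaw and Meel (2025) compared XOR, prime-modulus and multiply-shift hashing. Shaw and Meel (2026) report that a counter based on bit-blasting solves 640 of 661 bit-vector benchmarks, against 111 for $\mathsf{SMTApproxMC}$. None of these results rules out a better word-level family.

A second line of work limits the resources of a counter. Zhao et al. (2016) and Meel and Akshay (2020) study how sparse XOR constraints can be. Stockmeyer (1983) and Chakraborty et al. (2023) prove lower bounds on the number of oracle calls. Dell, Lapinskas, and Meeks (2022a; 2022b) give algorithms and lower bounds for calls that are product sets. Our algorithm uses their idea of trying all vectors of sampling rates. Hiding a large planted set behind a smaller one is also a standard device in this literature.

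Dichotomy theorems are known for deciding satisfiability of $\Gamma$-formulas (Bulatov 2017; Zhuk 2020) and for counting their solutions (Creignou and Hermann 1996; Bulatov 2013). Dyer, Goldberg, and Jerrum (2010) classify approximate counting in the Boolean case. In those problems $\Gamma$ restricts the input. Here the input is arbitrary and $\Gamma$ restricts the counter. We know of no earlier classification for this problem.

It is classical that an invariant Latin square forces the term condition (see Barto et al. 2021, Proposition 4.8). Our central step is a version of that argument that tolerates losses of $2^{o(n)}$. It uses conditionally independent copies in the manner of entropic sumset theory (Tao 2010). There is also a parallel in coding theory, where codes over groups can fall short of capacity (Ahlswede 1971; Como and Fagnani 2009).

## 4 Word-level Hash Languages

If $D$ is identified with $D_1\times\dots\times D_s$, then $D^n$ is identified with $D_1^n\times\dots\times D_s^n$. Cutting each word into slices is one example, but we allow any bijection.

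**Definition.** A hash language is *split* if $D$ can be identified with $D_1\times\dots\times D_s$, where $s\ge1$ and all $|D_j|\ge2$, so that the following holds. Each factor is of one of two kinds:

- a *free* factor, for which every nonempty subset of $D_j^n$ is allowed;
- a *linear* factor, for which $D_j$ is a vector space over a finite field $\mathbb F_j$, and the allowed subsets of $D_j^n$ are its $\mathbb F_j$-affine subspaces.

For every $n$, the nonempty definable subsets of $D^n$ are exactly the products $Q_1\times\dots\times Q_s$ of allowed sets.

**Theorem 1.** *Let $\Gamma$ be a hash language on a finite domain.*

*(a) If $\Gamma$ is split, there is a $\Gamma$-counter that is an $(\varepsilon,\delta)$-counter and runs in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ relative to the solver.*

*(b) Otherwise there is $c>0$ such that, for all sufficiently large $n$, no $\Gamma$-counter making at most $2^{cn}$ calls has ratio $2^{cn}$.*

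We say that $\Gamma$ *can count* when case (a) holds. A free factor can express 3-SAT, so it makes the language $\mathsf{NP}$-hard. If all factors are linear, Gaussian elimination on each factor decides satisfiability. This gives the following consequences. All proofs are in the Appendix.

**Corollary 1.** *Assume $\mathsf P\neq\mathsf{NP}$. A hash language is tractable and can count if and only if it is split with only linear factors. If moreover $|D|=2^k$, a single bijection $D\to\mathbb F_2^k$ turns every constraint of the language into a system of XOR constraints.*

**Corollary 2.** *Assume $\mathsf P\neq\mathsf{NP}$. A tractable language falls under Theorem 1(b) if it defines any of the following:*

1. *$x\ne c$, where $q\ge3$;*
2. *$x\le y$, for a linear order on $D$;*
3. *$x+y=z \pmod{2^k}$ on $k$-bit words, where $k\ge2$.*

A random function with $B$ possible values is *pairwise independent* if its values at any two distinct points are independent and uniform. Its *cells* are the preimages of the values.

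**Corollary 3.** *Assume $\mathsf P\neq\mathsf{NP}$. Let $\Gamma$ be tractable and let $b\ge2$ be an integer. Suppose that, whenever $b^r\le q^n$, some pairwise independent family on $D^n$ with $b^r$ values has only definable cells. Then $\Gamma$ has a single linear factor. In particular, $q$ is a prime power.*

For example, no tractable language provides pairwise independent hashing of decimal digits. One can nevertheless count over them with separate linear systems modulo 2 and modulo 5.

**Gaussian Elimination.** Consider the constraints $\sum_i a_ix_i\equiv b\pmod p$ from $\mathcal H_{SMT}$, on words of width $k\ge2$ and with a prime $p>2^k$. They provide pairwise independent hashing, so their language can count. However, $x-y\equiv1\pmod p$ has $2^k-1$ solutions, which is impossible for a system of XOR constraints. The language therefore has a free factor and is $\mathsf{NP}$-hard. Elimination modulo $p$ is sound for these constraints, but it is incomplete because its solutions may lie outside the range of a word. Corollary 1 shows that changing the family cannot repair this, except by returning to XOR.

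## 5 Algorithm

Let $\Gamma$ be split. For a linear factor put $b_j=|\mathbb F_j|$, and hash $D_j^n$ with uniformly random affine equations over $\mathbb F_j$. For a free factor put $b_j=2$, encode $D_j$ injectively by bit strings of a fixed length, and hash with uniformly random affine equations over $\mathbb F_2$.

A *rate vector* is a tuple $r=(r_1,\dots,r_s)$ of nonnegative integers with $b_j^{r_j}\le|D_j|^n$. A *random $r$-cell* imposes $r_j$ independent equations on factor $j$, for every $j$. It contains any given point with probability $1/B(r)$, where $B(r)=\prod_j b_j^{r_j}$. There are at most $(N+1)^s$ rate vectors, where $N=\lceil n\log q\rceil$.

Each cell has a $\Gamma$-formula of polynomial size. Auxiliary variables hold the partial sums of each equation. The additions and the final test use finitely many relations of arity at most three, and each of these has a fixed $\Gamma$-formula.

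**Algorithm 1:** $\mathsf{RoughCount}(F,\delta)$

1. If $F$ is unsatisfiable, return 0.
2. Set $t\leftarrow\lceil 2^{2s+3}\ln((N+1)^s/\delta)\rceil$.
3. For each rate vector $r$, call the solver on $t$ independent random $r$-cells. Accept $r$ if at least $2^{-s-1}t$ of them meet $S$.
4. Return the largest $B(r)$ over all accepted $r$.

**Lemma 1.** *Let $\Lambda=(N+1)^{s^2}\prod_jb_j$. With probability at least $1-\delta$, the output of $\mathsf{RoughCount}$ lies between $|S|/\Lambda$ and $2^{s+2}|S|$.*

Since $\Gamma$ contains the singletons, the algorithm also applies after fixing any prefix of the variables. Theorem 1(a) follows from Fact 4.

## 6 Lower Bound

Call $\Gamma$ *subexponential* if, along some infinite sequence of values of $n$, there are $\Gamma$-counters that make at most $T$ calls and have ratio $T$, for integers $T=2^{o(n)}$. This is exactly the negation of the conclusion of Theorem 1(b). We must show that every subexponential language is split. From now on, asymptotic statements refer to such a sequence.

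The first step extracts a weak hash family from any counter.

**Lemma 2.** *Suppose a $\Gamma$-counter on $n$ variables makes at most $T$ calls and has ratio $T$. Let $P$ be a random subset of $D^n$ of size $M\ge1$. Then there is a random definable relation $Q\subseteq D^n$ such that*

1. *each possible value of $Q$ meets $P$ with probability at least $1/(10T)$ over the choice of $P$;*
2. *$\Pr[x\in Q]\le5T^3/M$ for every $x\in D^n$.*

In a Latin square, any two of row, column and entry can be chosen freely, and they determine the third. The next lemma gives an approximate version. Its second part also covers the points produced by polymorphisms.

**Lemma 3.** *Let $\Gamma$ be subexponential. Along an infinite sequence of $n=3m$, there are a random definable $Q\subseteq D^n$, a random point $X\in Q$, and a fixed partition of the coordinates into three blocks of size $m$ with the following properties. Write $X=(X_1,X_2,X_3)$ by blocks, and let $i\neq j$.*

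1. *$\mathsf H(X_i,X_j\mid Q)\ge2m\log q-o(n)$.*
2. *Let $f$ be a fixed $\ell$-ary polymorphism, and let $X^1,\dots,X^\ell$ be conditionally independent copies of $X$ given $Q$. Then $Y=f(X^1,\dots,X^\ell)$ satisfies $\mathsf H(Y\mid Q,Y_i,Y_j)=o(n)$.*

**Lemma 4.** *The polymorphisms of a subexponential language satisfy the term condition.*

The term condition alone is not enough, since linear arithmetic modulo $2^k$ satisfies it. We use Lemma 2 once more, with a different planted set. Extend an equivalence relation $\kappa$ on $D$ coordinatewise to $D^n$, and let $Q/\kappa$ denote the set of classes that $Q$ meets.

**Lemma 5.** *Let $\Gamma$ be subexponential. Let $\kappa$ be an equivalence relation on $D$ whose largest class has size $b<q$. Then there are definable $Q\subseteq D^n$ with*
$$|Q/\kappa|\ge(q/b)^n\,2^{-o(n)}\qquad\text{and}\qquad|Q|\le2^{o(n)}\,|Q/\kappa|.$$

An algebraic argument from Lemmas 4 and 5 completes the proof of Theorem 1(b).

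**Lemma 6.** *Every subexponential language is split.*

## 7 Conclusions and Future Work

We have determined which constraint languages on a finite domain support approximate model counting. The number of solver calls is either polynomial or exponential, and the only efficiently solvable languages on the polynomial side are linear systems over finite fields. For words, this singles out XOR constraints.

The limits of the result suggest further questions. The lower bound concerns counters that treat $F$ as a black box and use one copy of it per call. Counters that inspect $F$, or that are designed for a restricted class of formulas, may do better. The constant $c$ depends on the language, and hence on the word width. Finally, tractability here is a worst-case property of a whole language. It remains open whether some hash family outside the linear case has cells that can be solved efficiently on average, under arbitrary restrictions of the variables' domains.

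## Appendix: Detailed Proofs

### Analysis of RoughCount

**Proof of Lemma 1.** Let $S$ be nonempty. We claim that some rate vector $r$ has $B(r)\ge|S|/\Lambda$ and gives a cell that meets $S$ with probability at least $2^{-s}$. We use induction on $s$, the case $s=0$ being trivial.

For $y\in D_1^n$, let $S_y$ be the set of completions of $y$ to a member of $S$. For each nonempty $S_y$, induction supplies a rate vector for the other $s-1$ factors, with the corresponding constant $\Lambda'$. Group the points $y$ by this vector. Some group $G$, with vector $r'$, satisfies
$$\frac{|S|}{(N+1)^{s-1}}\le\sum_{y\in G}|S_y|\le|G|\,\Lambda'B(r').$$
Put $r_1=\lfloor\log_{b_1}|G|\rfloor$ and $r=(r_1,r')$. Then $B(r)\ge|G|B(r')/b_1\ge|S|/\Lambda$.

The number of points of $G$ that satisfy the first $r_1$ equations has mean $\alpha\ge1$. By pairwise independence, its second moment is at most $\alpha^2+\alpha$. It is therefore positive with probability at least $\alpha^2/(\alpha^2+\alpha)\ge1/2$. Given a surviving $y$, the remaining equations have a solution in $S_y$ with probability at least $2^{-(s-1)}$. This proves the claim.

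If instead $B(r)>2^{s+2}|S|$, a random $r$-cell meets $S$ with probability less than $2^{-s-2}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all such vectors are rejected and the vector from the claim is accepted. ∎

This proof uses only pairwise independence within each factor. With $s=1$, it gives a polynomial number of calls and a polynomial ratio for any language that defines pairwise independent families as in Corollary 3.

### From Counters to Cells

**Proof of Lemma 2.** Call a definable relation *heavy* if it meets $P$ with probability at least $1/(10T)$. The relation $D^n$ is heavy. Put $p=5T^3/M$, and suppose that no distribution on heavy relations satisfies condition 2. Then $p<1$. By the minimax theorem, there is a distribution $\lambda$ on $D^n$ with $\lambda(Q)>p$ for every heavy $Q$.

Let $Z$ consist of $K=\lceil3T/p\rceil$ independent samples from $\lambda$. Choose $Z$, $P$ and the counter's coins independently. Note that
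$$1\le|Z|\le K\le 4T/p<M/T^2.$$
Run the counter on $Z$ and on $Z\cup P$ with the same coins.

For fixed coins, the counter is a binary decision tree containing fewer than $2^T$ calls. Each heavy call in the tree misses $Z$ with probability at most $(1-p)^K\le e^{-3T}$. Hence all heavy calls meet $Z$, except with probability at most $(2e^{-3})^T\le1/10$.

The run on $Z$ is independent of $P$. So the probability that it makes a call that is not heavy and meets $P$ is at most $1/10$.

If neither exception occurs, the two runs receive the same answers and return the same value $v$. This has probability at least $4/5$. Both runs are accurate with probability at least $1/3$. The two events therefore occur together with positive probability. In that case $M/T\le v\le T|Z|<M/T$, a contradiction. ∎

**Proof of Lemma 3.** Fixing some variables to constants turns a counter on $n$ variables into one on fewer variables. We may therefore assume $n=3m$. Index the coordinates by $\{1,\dots,m\}\times\mathbb Z_3$, so that they form $m$ triples.

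For $\sigma\in\mathbb Z_3^m$, let $I(\sigma)$ consist of the $2m$ coordinates other than the $(h,\sigma_h)$. For $z\in D^{2m}$, put
$$P_{\sigma,z}=\{x\in D^n: x_{I(\sigma)}=z\}.$$
Apply Lemma 2 with $(\sigma,z)$ uniform and $M=q^m$. This gives a random $Q$ with
$$\Pr[x\in Q]\le5T^3q^{-m}\quad\text{for all }x.\tag{1}$$
Given $Q$, now draw $(\sigma,z)$ uniformly among the pairs for which $P_{\sigma,z}$ meets $Q$. Let $X$ be the lexicographically first point of the intersection.

*Part 1.* Each $Q$ admits at least $3^mq^{2m}/(10T)$ such pairs. Given $Q$, the pairs $(\sigma,z)$ and $(\sigma,X)$ determine each other. Hence
$$\mathsf H(X\mid Q)+\mathsf H(\sigma\mid X,Q)\ge2m\log q+m\log3-o(n).$$
By (1), the first term is at most $\mathbb E\log|Q|\le\log\mathbb E|Q|\le2m\log q+o(n)$. The second is at most $m\log3$. Therefore
$$\mathsf H(X\mid Q)\ge2m\log q-o(n),\qquad\mathsf H(\sigma\mid X,Q)\ge m\log3-o(n).\tag{2}$$

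Apply Fact 3 conditionally on each value of $(Q,X)$, and then use Jensen's inequality. We obtain a uniform $\sigma'$, independent of $(Q,X)$, whose expected Hamming distance from $\sigma$ is $o(n)$.

Define a string $\Delta$ of length $m$ as follows. Position $h$ is blank if $\sigma_h=\sigma'_h$. Otherwise it records $\sigma_h$ and the three entries of $X$ in triple $h$. The alphabet is fixed and the expected number of nonblank positions is $o(n)$, so $\mathsf H(\Delta)=o(n)$. The tuple $(Q,\sigma',X_{I(\sigma')},\Delta)$ determines $(\sigma,z)$, and hence $X$. Thus
$$\mathsf H(X\mid Q,\sigma',X_{I(\sigma')})=o(n).$$

Because $\sigma'$ is independent of $(Q,X)$, the left side is the average of $u(\tau)=\mathsf H(X\mid Q,X_{I(\tau)})$ over $\tau\in\mathbb Z_3^m$. Write $\tau+i$ for the result of adding $i$ to every entry of $\tau$. By averaging, some fixed $\tau$ has
$$u(\tau)+u(\tau+1)+u(\tau+2)=o(n).$$
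For $i=1,2,3$, let block $i$ consist of the coordinates $(h,\tau_h+i)$. Given $Q$ and any two blocks of $X$, the remaining entropy of $X$ is then $o(n)$. Together with (2), this proves part 1.

*Part 2.* The pair $(Y_i,Y_j)$ is a fixed function of the pairs $(X^a_i,X^a_j)$ for $a=1,\dots,\ell$. Let $\pi$ be the law it would have if these inputs were independent and uniform. Let $\nu$ be the actual law of $(Q,Y_i,Y_j)$, and let $\nu_0$ be the product of the law of $Q$ with $\pi$. By data processing and part 1,
$$\mathsf{KL}(\nu\,\|\,\nu_0)\le\ell\,\bigl(2m\log q-\mathsf H(X_i,X_j\mid Q)\bigr)=o(n).$$

Let $C(Q,y)$ be the number of points of $Q$ whose blocks $i,j$ equal $y$. For each fixed $y$ there are $q^m$ candidate points, so (1) gives $\mathbb E\,C(Q,y)\le5T^3$. By Fact 1, $Y\in Q$. Consequently
$$\mathsf H(Y\mid Q,Y_i,Y_j)\le\mathbb E_\nu\log C\le\mathsf{KL}(\nu\,\|\,\nu_0)+\log\mathbb E_{\nu_0}C=o(n).$$
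The second inequality is Jensen's inequality applied to $\log(C\nu_0/\nu)$. ∎

**Proof of Lemma 4.** It suffices to treat the case in which $a$ and $b$ are single elements, since a tuple can be changed one entry at a time. Let $t:D\times D^r\to D$ be a polymorphism, and take $Q,X$ from Lemma 3.

Given $Q$, draw independent copies $U,V^1,\dots,V^r$ of $X$. Write $V=(V^1,\dots,V^r)$, and let $V_i$ collect their $i$-th blocks. Next, with fresh randomness, draw $U'$ from the law of $X$ conditioned on $Q$ and on $X_3=U_3$. Then $U',V^1,\dots,V^r$ are also conditionally independent copies of $X$ given $Q$. Put
$$Y=t(U,V),\qquad Y'=t(U',V),\qquad W=(Q,U,U',V_2).$$

We have $Y_3=Y'_3$, and $W$ determines both $Y_2$ and $Y'_2$. Two applications of Lemma 3(2) give
$$\mathsf H(Y'_1\mid Y_1,W)\le\mathsf H(Y_3\mid Q,Y_1,Y_2)+\mathsf H(Y'_1\mid Q,Y'_2,Y'_3)=o(n).\tag{3}$$

By Lemma 3(1) and conditional independence,
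$$\mathsf H(V_1\mid W)=r\,\mathsf H(X_1\mid Q,X_2)\ge rm\log q-o(n),\tag{4}$$
$$\mathsf H(U_1,U'_1)\ge\mathsf H(U_1,U'_1\mid Q,U_3)=2\,\mathsf H(X_1\mid Q,X_3)\ge2m\log q-o(n).$$
So $(U_1,U'_1,V_1)$ has entropy at least $(r+2)m\log q-o(n)$. Let $(a_h,b_h,v_h)\in D\times D\times D^r$ be its entries at position $h$. By subadditivity and Pinsker's inequality, the total variation distance of this triple from uniform is $o(1)$ on average over $h$.

Both $Y_1$ and $Y'_1$ are functions of $(V_1,W)$, so
$$\mathsf H(V_1\mid W)=\mathsf H(Y_1\mid W)+\mathsf H(Y'_1\mid Y_1,W)+\mathsf H(V_1\mid Y_1,Y'_1,W).$$
Insert (3) and (4), and bound the first and last terms on the right position by position. This gives
$$rm\log q\le\sum_{h=1}^m\Bigl[\mathsf H\bigl(t(a_h,v_h)\mid a_h,b_h\bigr)+\mathsf H\bigl(v_h\mid t(a_h,v_h),t(b_h,v_h),a_h,b_h\bigr)\Bigr]+o(n).$$

Divide by $m$ and pass to the limit, using continuity of entropy on a fixed finite alphabet. For uniform $(a,b,v)$ we obtain
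$$\mathsf H(v)\le\mathsf H\bigl(t(a,v)\mid a,b\bigr)+\mathsf H\bigl(v\mid t(a,v),t(b,v),a,b\bigr).$$
By the chain rule, the right side equals $\mathsf H(v)-\mathsf H\bigl(t(b,v)\mid t(a,v),a,b\bigr)$. The subtracted entropy is therefore zero. Every triple $(a,b,v)$ has positive probability, so for all $a,b$ the value $t(a,v)$ determines $t(b,v)$. This is the term condition. ∎

**Proof of Lemma 5.** The classes of $\kappa$ on $D^n$ have at most $(n+1)^q$ different sizes. Hence there is a size $M\le b^n$ such that the number $L$ of classes of that size satisfies $LM\ge q^n/(n+1)^q$.

Apply Lemma 2 with $P$ chosen uniformly among these $L$ classes. Every value of $Q$ has $|Q/\kappa|\ge L/(10T)$. Moreover,
$$\mathbb E|Q|\le5T^3q^n/M\le5T^3(n+1)^qL.$$
Any value of $Q$ whose size is at most this expectation satisfies both bounds. ∎

### The Structure of Subexponential Languages

**Proof of Lemma 6.** We use induction on $q$. By Lemma 4, the term condition holds.

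**Case 1.** *Some binary polymorphism $e$ satisfies $e(x,e(x,y))=e(x,y)$ and is not a projection.*

By the term condition, $e(z,e(x,y))=e(z,y)$ for all $z$. The equation $e(e(x,y),w)=e(x,w)$ holds at $w=e(x,y)$, so by the term condition it holds for all $w$.

Fix $o\in D$, and put $D_1=e(D,o)$ and $D_2=e(o,D)$. The two identities show that $x\mapsto(e(x,o),e(o,x))$ is a bijection $D\to D_1\times D_2$ with inverse $e$. In these coordinates,
$$e\bigl((x_1,x_2),(y_1,y_2)\bigr)=(x_1,y_2).$$
Both factors have at least two elements, because $e$ is not a projection. Every definable relation is closed under $e$, and so is a product $Q_1\times Q_2$ with $Q_i\subseteq D_i^n$.

We claim that every polymorphism $f$ acts on the two factors separately. Suppose not. By symmetry, assume that changing only the second component of the first argument of $f$ can change the first component of its value. Consider the polymorphism
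$$g(y;u,w,v)=e\bigl(f(e(u,y),v),\,w\bigr),$$
where $v$ stands for the remaining arguments of $f$.

Let $\kappa$ be the relation of having equal second components. By the term condition, the kernel $\eta$ of $y\mapsto g(y;u,w,v)$ does not depend on $u,w,v$. It contains $\kappa$, and by assumption it has at least two classes. Each $\eta$-class thus contains at most $|D_2|-1$ classes of $\kappa$.

Take $Q$ from Lemma 5 for $\kappa$, and fix $x\in Q$. As $y$ ranges over $Q$, the points $g(y;x,\dots,x)$ lie in $Q$ and have the same second component as $x$. Their number is
$$|Q/\eta|\ge\frac{|Q/\kappa|}{(|D_2|-1)^n}\ge\Bigl(\frac{|D_2|}{|D_2|-1}\Bigr)^n2^{-o(n)}=2^{\Omega(n)}.$$
But $Q$ is a product, so it has only $|Q|/|Q/\kappa|\le2^{o(n)}$ points with that second component. This contradiction proves the claim.

Each polymorphism is therefore a pair $(f_1,f_2)$ of operations on the factors. Let $\Gamma_i$ consist of all relations on $D_i$ preserved by every $f_i$. This is a hash language, and it contains every relation it defines. By Fact 1, the relations definable from $\Gamma$ are exactly the products $Q_1\times Q_2$ with $Q_i\in\Gamma_i$ of equal arity.

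Fix $d\in D_2$. For $S\subseteq D_1^n$, run the $\Gamma$-counter on $S\times\{(d,\dots,d)\}$. A call $Q_1\times Q_2$ is answered by the call $Q_1$ if $(d,\dots,d)\in Q_2$, and negatively otherwise. So $\Gamma_1$ is subexponential, and likewise $\Gamma_2$. Both are split by induction, and hence so is $\Gamma$.

**Case 2.** *Every binary polymorphism $e$ with $e(x,e(x,y))=e(x,y)$ is a projection.*

For a binary polymorphism $t$, write $t_x(y)=t(x,y)$. Its iterates $t^{(j)}(x,y)=t_x^j(y)$ are polymorphisms too. We first show:

$(*)$ *Either $t(x,y)=x$ identically, or every $t_x$ is a permutation.*

The $q!$-th power of any self-map of $D$ equals its own square. So $t^{(q!)}$ is a projection. If it is the second projection, every $t_x$ is a permutation.

Suppose it is the first projection while $t$ is not. Since $t_x(x)=x$, all later iterates are also the first projection. Let $j\ge1$ be the largest index for which $t^{(j)}$ is not, and put $g=t^{(j)}$. Then
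$$g(x,g(x,y))=x=g(x,x).$$
Let $\kappa$ be the kernel of $g_x$, which is independent of $x$. It has at least two classes, since otherwise $g(x,y)=g(x,x)=x$. The displayed identity says that $g(x,y)$ lies in the $\kappa$-class of $x$.

Take $Q$ from Lemma 5 for $\kappa$. For each $x\in Q$, the points $g(x,y)$ with $y\in Q$ lie in $Q$ and in the class of $x$, and there are exactly $|Q/\kappa|$ of them. Hence $|Q|\ge|Q/\kappa|^2$. As $|Q/\kappa|=2^{\Omega(n)}$, this contradicts Lemma 5 and proves $(*)$.

If all polymorphisms are projections, every relation is definable by Fact 1. Then $\Gamma$ is split with one free factor.

Otherwise some polymorphism $f$ depends on at least two arguments, say the first two. Define
$$\alpha_z(x)=f(x,z,z,\dots,z),\qquad\beta_z(y)=f(z,y,z,\dots,z).$$
By the term condition these maps are not constant, so by $(*)$ they are permutations. They fix $z$. Their inverses are their $(q!-1)$-th powers, and so are given by binary polymorphisms. Therefore
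$$\mu(x,z,y)=f\bigl(\alpha_z^{-1}(x),\beta_z^{-1}(y),z,\dots,z\bigr)$$
is a polymorphism. It satisfies $\mu(x,z,z)=x$ and $\mu(z,z,y)=y$.

Fact 2 now makes $D$ a faithful module over a ring $R$, which is necessarily finite. For nonzero $r\in R$, the polymorphism $(1-r)x+ry$ is not the first projection. By $(*)$, $r$ acts bijectively. So $R$ is a finite ring without zero divisors, and by Wedderburn's theorem it is a field. The nonempty relations closed under all affine combinations are exactly the affine subspaces. By Fact 1, $\Gamma$ is split with one linear factor. ∎

### Proofs of the Corollaries

**Proof of Corollary 1.** The first statement follows from Theorem 1 and the paragraph after it. If $|D|=2^k$, every field $\mathbb F_j$ has characteristic two. Choose an $\mathbb F_2$-basis of each $D_j$. Every product of $\mathbb F_j$-affine subspaces then becomes an $\mathbb F_2$-affine subspace, that is, the solution set of a system of XOR constraints. ∎

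**Proof of Corollary 2.** Suppose the language can count. By Corollary 1, the size of every nonempty definable $n$-ary relation divides $q^n$. This excludes $x\ne c$, since $q-1$ does not divide $q$ when $q\ge3$. It also excludes $x\le y$, since $q(q+1)/2$ does not divide $q^2$.

If addition modulo $2^k$ is definable, its graph is affine in the coordinates of Corollary 1. So it has the form $(x,y)\mapsto Ax\oplus By\oplus\gamma$ for matrices $A,B$ over $\mathbb F_2$. Addition has a two-sided neutral element, which forces $A$ and $B$ to be the identity. Then $x+x$ does not depend on $x$. This is false for $k\ge2$. ∎

**Proof of Corollary 3.** By the remark after the proof of Lemma 1, $\Gamma$ is subexponential. By Lemma 6 and Corollary 1, it is split with only linear factors. Suppose there are at least two. Take a pairwise independent $h$ with $b$ values and definable cells, where $b<q^n$.

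Fix $x\in D^n$. Let $y\ne x$ differ from $x$ only in the first factor, and let $y'\ne x$ differ from $x$ only in the other factors. Let $z$ make both changes. Cells are products, so $z$ lies in the cell of $x$ exactly when both $y$ and $y'$ do. All three events have probability $1/b$, and hence they coincide almost surely.

This holds for every choice of $x,y,y'$. So, almost surely, every nonempty cell is a singleton or all of $D^n$. Since $b<q^n$, the function $h$ cannot be injective. It is therefore almost surely constant, which contradicts pairwise independence. ∎
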